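# Sharp Degree Thresholds for the Termination of Levenberg-Marquardt and Trust Region Algorithms on Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan's modified Levenberg-Marquardt algorithm for $F(x)=0$, with a sufficient decrease test, drives the gradient $g_k=F'(x_k)^TF(x_k)$ to zero if $F$ and $F'$ are globally Lipschitz continuous. No nonlinear polynomial system satisfies this hypothesis. We determine the degrees for which the stopping test $\|g_k\|\le\varepsilon$ is still certain to be met. The algorithm stops on every quadratic system, but on an explicit cubic system $\|g_k\|\to\infty$ from an open set of starting points. The classical trust region algorithm with exact steps fails one degree earlier: on the system $st=1$, $t=-1$, its gradient norms grow linearly in $k$ from an open set of starting points. We also find the worst-case exponent of the Levenberg-Marquardt algorithm in every degree $D\ge2$. Over all dimensions, the supremum of $\liminf_k\log\|g_k\|/\log k$ is $-1/2$ for $D=2$ and $(D-2)/2$ for $D\ge3$.

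*Key words:* Nonlinear equations, Levenberg-Marquardt method, Trust region algorithm, Polynomial systems, Non-convergence, Lower bounds.

## 1. Introduction

Let $F:R^n\to R^n$ be a polynomial map with Jacobian $J$. We are concerned with iterative methods for the system
$$F(x)=0.\tag{1.1}$$
The degree of $F$ is the largest degree of its components, and $\|\cdot\|$ is the 2-norm. At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$.

A Levenberg-Marquardt step has the form
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k.\tag{1.2}$$
The choices $\lambda_k=\|F_k\|^2$ and $\lambda_k=\|F_k\|$ give quadratic convergence under a local error bound [14, 3]. Fan [2] takes $\lambda_k=\mu_k\|F_k\|$ and updates $\mu_k\ge m>0$ by a ratio test. Paper [2] interprets this as a trust region algorithm with an implicit radius, and compares it with the classical trust region algorithm. It also proves that $g_k\to0$ if $F$ and $J$ are Lipschitz continuous on $R^n$ [2, Theorem 3.1].

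Among polynomial maps, only the affine ones satisfy this hypothesis. That is harmless when the iterates stay bounded. However, the level sets of $\|F\|$ can be unbounded, and the drift of iterates to infinity is a familiar event in data fitting [11]. Along a global trajectory of the gradient flow of $\|F\|^2$, bounded or not, the gradient becomes arbitrarily small. We ask whether the two algorithms of [2] share this property.

**Definition 1.1.** An algorithm *terminates on* $F$ if, for all initial data and every $\varepsilon>0$, it reaches an iterate with $\|g_k\|\le\varepsilon$.

We prove that the trust region algorithm terminates on all systems of degree at most $D$ exactly when $D\le1$. The Levenberg-Marquardt algorithm does so exactly when $D\le2$. Thus the two algorithms, which choose their steps from the same family (1.2), have different global behaviour. The counterexamples are explicit and solvable. They work from open sets of initial data and for all ratio thresholds $0<p_0<p_1\le p_2<1$. The residual is nonincreasing, while $\|g_k\|\to\infty$.

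The cause is the same in both cases. The iterates follow a curved valley to infinity, and every accepted step leaves a linearization error. This error is small enough to pass the ratio test, but in the gradient it is multiplied by a growing Jacobian.

There are several related upper bounds. Paper [12] gives the complexity $O(\varepsilon^{-2})$ for a Levenberg-Marquardt method, and paper [5] gives a bound whose leading term does not contain the norm of the Jacobian. A bounded Jacobian is still a usual assumption for the gradient test; see for instance [6]. Papers [8, 16] need only a Lipschitz Jacobian, but measure stationarity by the length of the step. Our upper bounds use the descent arguments of these papers, together with the observation that $\|x_k\|=O(\sqrt k)$. The examples are the main contribution.

Earlier negative results are of a different kind. Powell [10] and Leconte and Orban [4] study trust region algorithms whose model Hessians may grow independently of the objective; our model is the exact Gauss-Newton model. Yuan's example [15] relies on accepting every step that decreases the objective. Mascarenhas [7] treats the undamped Gauss-Newton method with line searches. Papers [9, 13] construct piecewise defined functions with locally Lipschitz gradients, on which methods that do not monitor the objective diverge and several other methods need very many evaluations. The slow examples of [1], which show that the exponent in $O(\varepsilon^{-2})$ is sharp for steepest descent, are built by interpolation along a prescribed sequence. We know of no earlier polynomial system on which either algorithm of [2] fails to terminate under a sufficient decrease test.

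Section 2 recalls the algorithms. Section 3 gives upper bounds for the Levenberg-Marquardt algorithm in every degree. Section 4 gives the quadratic counterexample for the trust region algorithm. Section 5 gives the cubic counterexample and shows that all the exponents of section 3 are sharp. Section 6 collects the conclusions.

## 2. The Two Algorithms

For a trial step $d_k$, put
$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2,$$
and $r_k=Ared_k/Pred_k$. We fix constants
$$0<p_0<p_1\le p_2<1.$$
The condition $p_0>0$ is that of [2, Theorem 3.1], and $p_0<p_1$ ensures that a rejected step changes the radius or the parameter. The experiments of [2] use $10^{-4}$, $0.25$ and $0.75$. The following algorithms are those of [2], and we run them in exact arithmetic.

**Algorithm 2.1.** (Trust region algorithm)

*Step 1.* Choose $x_1$, $\Delta_1>0$ and $\varepsilon\ge0$. Set $k=1$.

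*Step 2.* Stop if $\|g_k\|\le\varepsilon$. Otherwise let $d_k$ minimize $\|F_k+J_kd\|^2$ subject to $\|d\|\le\Delta_k$.

*Step 3.* Set $x_{k+1}=x_k+d_k$ if $r_k>p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Set
$$\Delta_{k+1}=\begin{cases}\min\{\Delta_k/4,\|d_k\|/2\},&r_k<p_1,\\ \Delta_k,&p_1\le r_k\le p_2,\\ \max\{4\|d_k\|,2\Delta_k\},&r_k>p_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

**Algorithm 2.2.** (Modified Levenberg-Marquardt algorithm)

*Step 1.* Choose $x_1$, $\mu_1>m>0$ and $\varepsilon\ge0$. Set $k=1$.

*Step 2.* Stop if $\|g_k\|\le\varepsilon$. Otherwise compute $d_k$ from (1.2) with $\lambda_k=\mu_k\|F_k\|$.

*Step 3.* Set $x_{k+1}=x_k+d_k$ if $r_k>p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Set
$$\mu_{k+1}=\begin{cases}4\mu_k,&r_k<p_1,\\ \mu_k,&p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\},&r_k>p_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

A run with $\varepsilon>0$ is an initial segment of the run with $\varepsilon=0$. Statements about infinite sequences refer to the latter.

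We shall use three identities for a step (1.2). Dropping the index $k$ and writing $e=F(x+d)-F-Jd$, we have
$$J^T(F+Jd)+\lambda d=0,\tag{2.1}$$
$$Pred=\|Jd\|^2+2\lambda\|d\|^2,\tag{2.2}$$
$$Pred-Ared=2(F+Jd)^Te+\|e\|^2.\tag{2.3}$$
If $\lambda>0$, this step solves the trust region subproblem with radius $\|d\|$. It is the only solution when $J$ is nonsingular.

## 3. Upper Bounds for the Levenberg-Marquardt Algorithm

We first collect some standard estimates. Let $\mathcal A=\{k: r_k>p_0\}$ be the set of accepted iterations.

**Lemma 3.1.** *Algorithm 2.2 has the following properties.*

(a) $\|d_k\|^2\le\|F_k\|/(2\mu_k)$ *and* $\|g_k\|^2\le(\|J_k\|^2+\lambda_k)Pred_k$.

(b) $\sum_{k\in\mathcal A}Pred_k\le\|F_1\|^2/p_0$ *and* $\sum_{k\in\mathcal A}\|d_k\|^2\le\|F_1\|/(p_0m)$.

(c) *If $J$ has Lipschitz constant $L$ on the segment $[x_k,x_k+d_k]$ and $\mu_k\ge L/(1-p_1)$, then $r_k>p_1$.*

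*Proof.* By (2.2), we have $2\lambda_k\|d_k\|^2\le Pred_k\le\|F_k\|^2$ and $Pred_k\ge g_k^T(J_k^TJ_k+\lambda_kI)^{-1}g_k$. This gives (a).

For $k\in\mathcal A$,
$$2p_0m\|F_k\|\|d_k\|^2\le p_0Pred_k\le\|F_k\|^2-\|F_{k+1}\|^2\le2\|F_k\|(\|F_k\|-\|F_{k+1}\|),$$
and both parts of (b) follow by telescoping.

In (c), the linearization error satisfies $\|e_k\|\le L\|d_k\|^2/2$. Hence (2.2), (2.3) and (a) give
$$|1-r_k|\le\frac{L\|F_k\|\|d_k\|^2+L^2\|d_k\|^4/4}{2\mu_k\|F_k\|\|d_k\|^2}\le\frac L{2\mu_k}+\frac{L^2}{16\mu_k^2}<1-p_1.\qquad\Box$$

Define
$$\kappa_2=-\frac12,\qquad\kappa_D=\frac{D-2}2\quad(D\ge3).\tag{3.1}$$

**Theorem 3.1.** *Let $F$ have degree at most $D$, where $D\ge2$. Every infinite run of Algorithm 2.2 satisfies*
$$\min_{N\le k\le2N}\|g_k\|=o(N^{\kappa_D})\qquad(N\to\infty).\tag{3.2}$$
*In particular, for a fixed quadratic system and fixed initial data, the algorithm stops after $o(\varepsilon^{-2})$ iterations as $\varepsilon\downarrow0$. In this case, moreover, for each $\tau>0$ only $O(\sqrt N)$ indices $k\le N$ have $\|g_k\|>\tau$.*

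*Proof.* The constants below may depend on $F$ and the initial data. By Lemma 3.1(a), the trial steps are bounded. By Lemma 3.1(b) and the Cauchy-Schwarz inequality, $\|x_k-x_1\|=O(\sqrt k)$. So the iterates and trial points with $k\le2N$ lie in a ball of radius $O(\sqrt N)$ about the origin. On this ball $J$ has norm $O(N^{(D-1)/2})$ and Lipschitz constant $O(N^{(D-2)/2})$. Lemma 3.1(c) then shows that
$$\|J_k\|=O(N^{(D-1)/2}),\qquad\mu_k=O(N^{(D-2)/2})\qquad(k\le2N).\tag{3.3}$$

Suppose that $a$ of the iterations $N,\dots,2N-1$ are accepted. A rejection multiplies $\mu_k$ by 4, and an acceptance divides it by at most 4. Therefore $4^{N-2a}\le\mu_{2N}/m$, and (3.3) gives $a\ge N/3$ for large $N$. The tails of the series in Lemma 3.1(b) tend to zero. Hence some accepted $k\in[N,2N)$ satisfies
$$Pred_k+\|d_k\|^2=o(1/N).\tag{3.4}$$
For this $k$, Lemma 3.1(a) and (3.3) give $\|g_k\|^2=o(N^{D-2})$. This proves (3.2) for $D\ge3$.

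Now let $D=2$. Then $J$ is globally Lipschitz continuous and $\mu_k$ is bounded. For $k\in\mathcal A$, (2.1) yields
$$g_{k+1}=-\lambda_kd_k+J_k^Te_k+(J_{k+1}-J_k)^TF_{k+1}.$$
Consequently, for a constant $C$,
$$\|g_{k+1}\|\le C\|d_k\|+C\sqrt k\,\|d_k\|^2.\tag{3.5}$$
Together with (3.4), this proves (3.2) and the bound $o(\varepsilon^{-2})$.

Finally, if $k\le N$ is accepted and $\|g_{k+1}\|>\tau$, then (3.5) gives $\|d_k\|^2\ge c/\sqrt N$, where $c>0$ does not depend on $N$. By Lemma 3.1(b), there are $O(\sqrt N)$ such $k$. Since $\mu_k$ is bounded, so is the number of consecutive rejections. The last assertion follows. $\Box$

## 4. Non-Convergence of the Trust Region Algorithm

In this section $x=(s,t)$ and
$$F(s,t)=(st-1,\;t+1)^T.\tag{4.1}$$
This is a shift of the textbook map $(st-1,t)$, whose norm does not attain its infimum. The only root of (4.1) is $(-1,-1)$, and it is nonsingular. By Theorem 3.1, Algorithm 2.2 terminates on (4.1).

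We use only the following property of the radius update. There are constants $1<\gamma\le\Gamma$ such that, whenever $\|d_k\|=\Delta_k$,
$$\frac1\Gamma\le\frac{\Delta_{k+1}}{\Delta_k}\le\Gamma,\qquad\frac{\Delta_{k+1}}{\Delta_k}\le\frac1\gamma\ \text{ if }r_k\le p_0,\qquad\frac{\Delta_{k+1}}{\Delta_k}\ge\gamma\ \text{ if }r_k>p_2.\tag{4.2}$$
Algorithm 2.1 has this property with $\gamma=\Gamma=4$.

Write $h=st-1$, $\phi=1+t$ and
$$G=sh+\phi=(s^2+1)t-s+1,$$
so that $g=(th,G)^T$. Note that $(s,G)$ can be used as coordinates in the plane.

Since $p_0>0$, we can fix $E\ge1$ with $E^2/(E^2+2\sqrt E)>1-p_0$. Let $\mathcal R(S)$ be the open set of triples $(s,t,\Delta)$ such that
$$s>S,\qquad s^{-3}<\Delta<\Gamma\sqrt E\,s^{2/3},\qquad|G|<\min\{Es^{1/3},\,\Delta s^{-1/6}\}.\tag{4.3}$$
We use the scaled quantities
$$\delta=\Delta s^{-2/3},\qquad\eta=|G|s^{-1/3}.$$
In this section, $O$, $o$ and $\sim$ refer to $s\to\infty$ and are uniform under (4.3).

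**Lemma 4.1.** *Under (4.3) with $S$ large, the trust region step $d=(a,b)^T$ satisfies $\|d\|=\Delta$ and $a\sim\Delta$. Its ratio satisfies*
$$1-r=\frac{\delta^4}{\eta^2+2\delta}+o(1),\tag{4.4}$$
*and at the trial point*
$$G(x+d)=-(\delta^2+o(1))s^{1/3},\qquad G(x+d)=O(\Delta s^{-1/3}).\tag{4.5}$$

*Proof.* From (4.3) we get $t\sim1/s$, $\phi\sim1$ and $h=(G-\phi)/s=O(s^{-2/3})$. In particular, $J$ is nonsingular. For $\lambda>0$, the step (1.2) has components
$$a=\frac{t\,[s\phi-(1+\lambda)h]}W,\qquad b=-\frac{t^2\phi+\lambda G}W,\qquad W=t^2+\lambda(s^2+t^2+1)+\lambda^2.\tag{4.6}$$
Take $\lambda=\tau/(s^2\Delta)$ with $\tau\in[1/2,2]$. Then $\lambda\le2s$, $W\sim\tau/\Delta$ and $\lambda|G|=o(s^{-2})$. Thus $a\sim\Delta/\tau$ and $b\sim-\Delta/(\tau s^2)$, uniformly in $\tau$. By continuity, some $\tau=1+o(1)$ gives $\|d\|=\Delta$, and this $d$ is the trust region step. So
$$a\sim\Delta,\qquad b\sim-\Delta/s^2,\qquad\lambda\sim1/(s^2\Delta).$$

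Let $w=h+ta+sb$. Equation (2.1) reads
$$tw+\lambda a=0,\qquad sw+\phi+b+\lambda b=0.$$
It follows that $w\sim-1/s$ and $s(w-h)=-G-(1+\lambda)b$. Since $\Delta>s^{-3}$, both $(1+\lambda)b$ and $sb$ are $O(\Delta/s)=o(\sqrt\Delta)$. Hence (2.2) gives
$$s^2Pred=s^2(w-h)^2+s^2b^2+2\lambda s^2\Delta^2\sim G^2+2\Delta=(\eta^2+2\delta)s^{2/3}.$$
The linearization error is $(ab,0)^T$. So (2.3) gives
$$s^2(Pred-Ared)=s^2(2wab+a^2b^2)=o(\Delta)+(1+o(1))\,\delta^4s^{2/3}.$$
The quotient $\delta^4/(\eta^2+2\delta)\le\delta^3/2$ is bounded, and (4.4) follows.

Finally,
$$G(x+d)=(s+a)(w+ab)+\phi+b=-\lambda b+aw+(s+a)ab=O(\Delta/s)-(1+o(1))\frac{\Delta^2}s,$$
which implies (4.5). $\Box$

**Theorem 4.1.** *Apply Algorithm 2.1, or any variant whose radius update satisfies (4.2), to the system (4.1).*

(a) *For every $\Delta_1>0$, there is a nonempty open set of starting points from which the run is infinite, $\|F_k\|\to1$, and*
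$$ck\le\|g_k\|\le Ck\qquad(k\ge1),$$
*where $c,C>0$ depend on the run.*

(b) *For every $\varepsilon>0$, there is a nonempty open set of pairs $(x_1,\Delta_1)$ for which $\|g_k\|>\varepsilon$ for all $k$.*

*Proof.* Choose $c_1\in(0,1)$ and $c_2\in(0,\sqrt E)$ such that
$$\frac{c_1^3}2<1-p_2,\qquad\frac{c_2^4}{E^2+2c_2}>1-p_0.$$
The function $\delta^4/(E^2+2\delta)$ is increasing and $\eta<E$. So for large $S$, (4.4) shows that on $\mathcal R(S)$
$$\delta\le c_1\ \Rightarrow\ r>p_2,\qquad\qquad\delta\ge c_2\ \Rightarrow\ r<p_0.\tag{4.7}$$

We first show that $\mathcal R(S)$ is invariant if $S$ is large. A subscript $+$ denotes the value after one iteration. By Lemma 4.1, $s_+\ge s$ and $s_+\sim s$. By (4.2) and (4.7), either $\Delta_+>\Delta$ or $\Delta_+\ge c_1s^{2/3}/\Gamma$. In both cases $\Delta_+>s_+^{-3}$.

If the step is rejected, then $\delta>c_1$, $\Delta_+<\Delta$, and $s,G$ are unchanged. Also
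$$|G|<Es^{1/3}<c_1s^{1/2}/\Gamma\le\Delta_+s^{-1/6}.$$
If the step is accepted, then $\delta<c_2$, so $\Delta_+<\Gamma\sqrt E\,s_+^{2/3}$. By (4.5),
$$|G_+|\le(c_2^2+o(1))s^{1/3}<Es_+^{1/3},\qquad|G_+|=O(\Delta_+s^{-1/3})<\Delta_+s_+^{-1/6}.$$
This proves the invariance. On $\mathcal R(S)$ we have $g\ne0$, because $J$ is nonsingular and $F\ne0$. So a run that starts there is infinite.

Next put $c_0=c_1/(2\Gamma)$. For large $S$, we have $\delta_+\ge\sqrt\gamma\,\delta$ when $\delta\le c_1$, and $\delta_+\ge c_0$ otherwise. Hence $\delta_k\ge c_0$ for all $k$ from some index $k_0$ on, and $k_0=1$ if $\delta_1\ge c_0$.

A rejection requires $c_1<\delta<\Gamma\sqrt E$ and divides $\delta$ by at least $\gamma$. So the number of consecutive rejections is bounded. An accepted step with $k\ge k_0$ increases $s^{1/3}$ by $(1+o(1))\delta_k/3$, which lies between two positive constants. Therefore $s_k^{1/3}/k$ is bounded above and away from zero, and $\|F_k\|\to1$.

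By (4.5), after the first accepted step with $k\ge k_0$ we always have
$$\tfrac12c_0^2s_k^{1/3}\le|G_k|\le\|g_k\|\le2Es_k^{1/3}.\tag{4.8}$$
For a given $\Delta_1$, the conditions (4.3) hold whenever $s$ is large and $|G|$ is small enough. This proves (a).

For (b), take $S$ so large that $c_0^2S^{1/3}/2>\varepsilon$. Start in the nonempty open subset of $\mathcal R(S)$ where $\delta>c_0$ and $|G|>\varepsilon$. Then $G$ is unchanged until the first accepted step, and (4.8) holds afterwards. $\Box$

**Remark 4.1.** The experiments of [2] take $\Delta_1$ to be the length of the first step of Algorithm 2.2, so that the two algorithms have the same first trial step. Part (a) holds for this choice too. Indeed, at points with $G=0$, (4.6) gives $\Delta_1\sim1/(\mu_1s^2)$. So (4.3) holds at these points for large $s$, and by continuity it holds nearby.

## 5. Lower Bounds for the Levenberg-Marquardt Algorithm

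In this section we construct systems that approach the bounds of Theorem 3.1. Fix integers $D\ge2$ and $\ell\ge3$. The unknowns are $y_{-1},y_1,y_2,\dots,y_\ell$, and $y_0$ stands for the constant 1. Define
$$h_j=y_\ell y_{j-1}-y_{\ell-1}y_j\quad(0\le j\le\ell-1),\qquad\phi=1+y_{-1}.\tag{5.1}$$
If $D\ge3$, we add one unknown $u$ and one function
$$h_\ell=y_\ell^{D-1}u-y_\ell h_{\ell-1}.\tag{5.2}$$
If $D=2$, all references to $u$ and $h_\ell$ below are to be omitted. Let $h=(h_0,h_1,\dots)^T$ and
$$F_{D,\ell}=\binom h\phi.$$
This is a square system of degree $D$. It has $\ell+1$ unknowns if $D=2$, and $\ell+2$ unknowns otherwise. The vector $h$ vanishes on the curve
$$y_j=z^j,\qquad u=0,\tag{5.3}$$
and $z=-1$ gives a root of $F_{D,\ell}$. The iterates will follow the branch $z\to+\infty$, along which $\phi$ decreases slowly to 1.

Off the curve, we define
$$s=y_\ell,\qquad z=y_\ell/y_{\ell-1}.$$
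For a vector $b=(b_0,b_1,\dots)^T$ indexed like $h$, let $\bar b=(b_1,b_2,\dots)^T$. Put $\omega(z)=(z^{-\ell-1}/\ell,0,\dots,0)^T$. Let $\Omega(Z)$ be the open set on which
$$s>1,\qquad y_{\ell-1}>0,\qquad z>Z,\qquad|h_0|<2z^{-\ell},\qquad\|\bar h-\omega(z)\|<z^{-\ell-3/2}.\tag{5.4}$$

This set is nonempty. For large $z$, the equation $s-s^2z^{-\ell}=z^{-\ell-1}/\ell$ has a solution $s\in(z^\ell/2,z^\ell)$. The point with $y_j=sz^{j-\ell}$ for $j\ge1$, $y_{-1}=1/z$ and $u=0$ then has $h_0=0$ and $\bar h=\omega(z)$.

In the next two lemmas, subscripts denote components, and $O$ and $o$ refer to $z\to\infty$, uniformly under (5.4). Let $H=h'(x)$. Let $T$ be the tangent to (5.3) given by
$$T_j=\frac j\ell\,z^{j-\ell},\qquad T_u=0.$$
Thus $T_\ell=1$ and $\|T\|^2=1+O(z^{-2})$.

**Lemma 5.1.** *On $\Omega(Z)$ with $Z$ large, the following hold.*

(a) $y_j=z^j(1+O(z^{-2\ell}))$ *for* $j\ge0$, $y_{-1}=z^{-1}+O(z^{-2\ell})$, *and* $s^{D-2}u=O(z^{-\ell})$.

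(b) $HT=O(z^{-\ell})$.

(c) *If $v_\ell=0$ and $Hv=b$, then* $\|v\|=O(z^{-1}\|\bar b\|+z^{-\ell}|b_0|)$.

*Proof.* By (5.1), $y_{j-1}=y_j/z+h_j/s$, and by (5.4), $h=O(z^{-\ell})$. Starting from $y_{\ell-1}=s/z$, we obtain
$$y_j=sz^{j-\ell}+O(z^{-\ell}/s)\qquad(-1\le j\le\ell).$$
Take $j=0$. Since $s>1$, we first get $sz^{-\ell}=1+O(z^{-\ell})$, and then $sz^{-\ell}=1+O(z^{-2\ell})$. Also $s^{D-2}u=h_\ell/s+h_{\ell-1}$. This proves (a).

For $j<\ell$, the function $h_j$ is quadratic, and $h_j'T=0$ at the point (5.3). By (a), $y$ is within $O(z^{-\ell})$ of that point, so $h_j'(x)T=O(z^{-\ell})$. For the last row we have, for every vector $v$,
$$h_\ell'v=s^{D-1}v_u-s\,h_{\ell-1}'v+\big((D-1)s^{D-2}u-h_{\ell-1}\big)v_\ell.\tag{5.5}$$
A direct computation gives $h_{\ell-1}'T=y_{\ell-2}-s/z^2=h_{\ell-1}/s$. Hence $h_\ell'T=O(z^{-\ell})$, and (b) holds.

For (c), put $v_0=0$. The equations $h_j'v=b_j$ become
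$$v_{j-1}=\frac{v_j}z+\frac{y_j}sv_{\ell-1}+\frac{b_j}s\qquad(0\le j\le\ell-1).\tag{5.6}$$
By (a) and downward induction,
$$v_j=(\ell-j+o(1))\,z^{j+1-\ell}v_{\ell-1}+O(z^{-\ell}\|\bar b\|)\qquad(0\le j\le\ell-1).$$
Since $v_0=0$, it follows that $v_{\ell-1}=O(\|\bar b\|/z)$. The same bound then holds for $v_1,\dots,v_{\ell-2}$. Finally, (5.6) and (5.5) give
$$v_{-1}=(v_{\ell-1}+b_0)/s,\qquad s^{D-2}v_u=b_\ell/s+b_{\ell-1}.\tag{5.7}$$
This proves (c). $\Box$

**Lemma 5.2.** *Let $0<\mu_-\le\mu_+$, and let $Z$ be large enough. For $x\in\Omega(Z)$ and $\mu\in[\mu_-,\mu_+]$, let $d$ be the step (1.2) for $F=F_{D,\ell}$ with $\lambda=\mu\|F(x)\|$. Then $x+d\in\Omega(Z)$ and, uniformly in $\mu$,*
$$r=1+O(z^{-2}),\qquad d_\ell=\frac{1+o(1)}{\ell\mu}\,z^{-\ell-1},\qquad z(x+d)-z=\frac{1+o(1)}{\ell^2\mu}\,z^{-2\ell}.\tag{5.8}$$
*If $D\ge3$, then also*
$$h_\ell(x+d)=\frac{1+o(1)}{\ell^4\mu^2}\,z^{-\ell-4}.\tag{5.9}$$

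*Proof.* By Lemma 5.1(a), $\|F(x)\|=1+O(1/z)$, so $\lambda=\mu(1+O(1/z))$. Put $w=h+Hd$ and $\psi=\phi+d_{-1}$. Then $|\psi|\le\|F(x)\|\le2$ and $\psi=1+O(z^{-1}+\|d\|)$. Equation (2.1) is
$$H^Tw+\psi\nabla\phi+\lambda d=0.\tag{5.10}$$

*First we estimate $w$.* Define
$$\tilde w_0=-\frac\psi s,\qquad\tilde w_j=\frac{\psi z^{-j}}{\ell s}\quad(1\le j\le\ell-1),\qquad\tilde w_\ell=0.$$
Consider the vector $H^T\tilde w+\psi\nabla\phi$. Its $u$-component is zero, and its $y_{-1}$-component is $s\tilde w_0+\psi=0$. For $1\le j\le\ell-2$, its $y_j$-component is $s(\tilde w_{j+1}-\tilde w_j/z)=0$. By Lemma 5.1(a), its $y_{\ell-1}$-component is
$$-\sum_{j=0}^{\ell-1}y_j\tilde w_j-y_{\ell-1}\tilde w_{\ell-1}=\frac\psi s\Big(1-\frac{(\ell-1)+1}\ell+O(z^{-2\ell})\Big)=O(z^{-3\ell}).$$
Let $\hat H$ be the square matrix obtained from $H$ by deleting the $y_\ell$-column. Comparing with (5.10), we find $\hat H^T(w-\tilde w)=O(\|d\|+z^{-3\ell})$. Lemma 5.1(c) gives $\|\hat H^{-1}\|=O(1/z)$. Hence
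$$w_0=-z^{-\ell}+O(z^{-\ell-1}+\|d\|/z),\qquad\bar w=\omega(z)+O(z^{-\ell-2}+\|d\|/z).\tag{5.11}$$

*Next we estimate $d$.* Write $d=\alpha T+v$ with $\alpha=d_\ell$ and $v_\ell=0$. Let
$$b=Hv=w-h-\alpha HT.$$
By (5.4), (5.11) and Lemma 5.1(b),
$$b_0=O(z^{-\ell}+\|d\|/z),\qquad\bar b=O(z^{-\ell-3/2}+\|d\|/z).$$
Since $\ell\ge3$, Lemma 5.1(c) gives
$$v=O(z^{-\ell-5/2}+z^{-2}\|d\|).\tag{5.12}$$
The inner product of (5.10) with $T$ gives
$$\lambda(\alpha\|T\|^2+v^TT)=\frac\psi\ell z^{-\ell-1}-w^THT=\frac1\ell z^{-\ell-1}+O(z^{-\ell-2}+z^{-\ell-1}\|d\|).\tag{5.13}$$
Relations (5.12) and (5.13) imply $\|d\|=O(z^{-\ell-1}+z^{-2}\|d\|)$. So $\|d\|=O(z^{-\ell-1})$ when $Z$ is large. Substituting this back, we obtain
$$\alpha=\frac{1+O(1/z)}{\ell\mu}z^{-\ell-1},\qquad v=O(z^{-\ell-5/2}),\qquad\bar b=O(z^{-\ell-3/2}),\tag{5.14}$$
$$w_0=-z^{-\ell}+O(z^{-\ell-1}),\qquad\bar w=\omega(z)+O(z^{-\ell-2}).\tag{5.15}$$

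By (5.6), $v_{\ell-2}=2v_{\ell-1}/z+b_{\ell-1}/s=O(z^{-\ell-7/2})$. Therefore
$$d_{\ell-1}=\frac\alpha z\Big(\frac{\ell-1}\ell+o(1)\Big),\qquad d_{\ell-2}=\frac\alpha{z^2}\Big(\frac{\ell-2}\ell+o(1)\Big).\tag{5.16}$$
Since
$$z(x+d)-z=\frac{d_\ell-zd_{\ell-1}}{y_{\ell-1}+d_{\ell-1}},$$
the last two relations in (5.8) follow.

*Now we estimate the linearization error* $e=h(x+d)-w$. The function $\phi$ is affine and contributes no error. For $j<\ell$ we have $e_j=O(\|d\|^2)=O(z^{-2\ell-2})$. By (5.16),
$$e_{\ell-1}=d_\ell d_{\ell-2}-d_{\ell-1}^2=-(1+o(1))\frac{\alpha^2}{\ell^2z^2}.$$
Let $D\ge3$. By Lemma 5.1(a), (5.7) and (5.14), the linearization error of $y_\ell^{D-1}u$ is
$$O\big(s^{D-3}|u|\alpha^2+s^{D-2}|v_u|\alpha\big)=O(z^{-2\ell-5/2}).$$
The linearization error of $y_\ell h_{\ell-1}$ is exactly
$$\alpha(w_{\ell-1}-h_{\ell-1})+(s+\alpha)e_{\ell-1},$$
and its first term is also $O(z^{-2\ell-5/2})$. Thus
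$$e_\ell=-(s+\alpha)e_{\ell-1}+O(z^{-2\ell-5/2})=\frac{1+o(1)}{\ell^4\mu^2}z^{-\ell-4}.$$
The $u$-component of (5.10) is $s^{D-1}w_\ell+\lambda d_u=0$, so $w_\ell=O(z^{-3\ell-1})$. As $h_\ell(x+d)=w_\ell+e_\ell$, this proves (5.9).

*Finally we check the ratio and the invariance.* For every $D\ge2$ we have shown that $e=O(z^{-\ell-4})$ and $w=O(z^{-\ell})$. By (2.3), $Pred-Ared=O(z^{-2\ell-4})$. By (2.2), $Pred\ge2\lambda\alpha^2$. Hence $r=1+O(z^{-2})$.

Let $z_+=z(x+d)$. By (5.8), $0<z_+-z=O(z^{-2\ell})$. So (5.15) gives
$$h_0(x+d)=-(1+o(1))z_+^{-\ell},\qquad\bar h(x+d)-\omega(z_+)=O(z_+^{-\ell-2}).$$
Also $d_\ell$ and $d_{\ell-1}$ are positive. Hence $x+d$ satisfies (5.4) when $Z$ is large. $\Box$

We can now prove the lower bounds.

**Theorem 5.1.** *Let $D\ge2$, $\ell\ge3$ and $\mu_1>m>0$. Apply Algorithm 2.2 to $F_{D,\ell}$ from any point of $\Omega(Z)$, with $Z$ large enough. Then the run is infinite, $r_k>p_2$ for all $k$, and $\|F_k\|\to1$. Moreover, there is a constant $c>0$, depending on the run, such that for all $k\ge1$*
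$$\|g_k\|\ge c\,k^{-\frac{\ell+1}{2\ell+1}}\quad\text{if }D=2,\qquad\qquad\|g_k\|\ge c\,k^{\frac{\ell(D-2)-4}{2\ell+1}}\quad\text{if }D\ge3.\tag{5.17}$$
*If $\ell(D-2)>4$, then for every $\varepsilon>0$ there is a nonempty open set of starting points from which $\|g_k\|>\varepsilon$ for all $k$.*

*Proof.* Subscripts now denote iterations again. Apply Lemma 5.2 with $[\mu_-,\mu_+]=[m,\mu_1]$, and take $Z$ so large that $r>p_2$ on $\Omega(Z)$. The step is nonzero on $\Omega(Z)$, and hence so is the gradient. By induction, all steps are accepted, $x_k\in\Omega(Z)$, and $\mu_k=\max\{4^{1-k}\mu_1,m\}$.

By (5.8), $z_k=z(x_k)$ increases and cannot have a finite limit. Thus $z_k\to\infty$ and $\|F_k\|\to1$. By (5.8) again,
$$z_{k+1}^{2\ell+1}-z_k^{2\ell+1}\to\frac{2\ell+1}{\ell^2m},\qquad\text{so}\qquad\frac{z_k^{2\ell+1}}k\to\frac{2\ell+1}{\ell^2m}.\tag{5.18}$$

If $D=2$, then (1.2) and (5.8) give
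$$\|g_k\|\ge\lambda_k\|d_k\|\ge\frac{1+o(1)}\ell\,z_k^{-\ell-1}.$$
If $D\ge3$, the $u$-component of the gradient is $s^{D-1}h_\ell$, and (5.9) gives
$$\|g_{k+1}\|\ge\frac{1+o(1)}{\ell^4\mu_k^2}\,z_k^{\ell(D-2)-4}.\tag{5.19}$$
Combining these estimates with (5.18), we get (5.17).

If $\ell(D-2)>4$ and $Z$ is large, then (5.19) shows that $\|g_k\|>\varepsilon$ for all $k\ge2$. It remains to start in the open subset of $\Omega(Z)$ where $\|g\|>\varepsilon$. This subset is nonempty, because it contains the second iterate of every such run. $\Box$

For example, $F_{3,5}$ is a cubic system in seven unknowns on which $\|g_k\|\ge ck^{1/11}$, although every iteration is very successful.

## 6. Conclusions

**Corollary 6.1.** *Let $0<p_0<p_1\le p_2<1$, and consider square polynomial systems in any number of unknowns.*

(a) *Algorithm 2.1 terminates on all systems of degree at most $D$ if and only if $D\le1$.*

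(b) *Algorithm 2.2 terminates on all systems of degree at most $D$ if and only if $D\le2$.*

(c) *For $D\ge2$, the supremum of $\liminf_k\log\|g_k\|/\log k$ over the infinite runs of Algorithm 2.2 on systems of degree at most $D$ is the number $\kappa_D$ of (3.1).*

(d) *The exponent in the bound $o(\varepsilon^{-2})$ of Theorem 3.1 cannot be lowered. On the fixed quadratic system $F_{2,\ell}$, each run of Theorem 5.1 needs at least a constant times $\varepsilon^{-2+1/(\ell+1)}$ iterations.*

*Proof.* On an affine system $r_k=1$. So the radius in Algorithm 2.1 at least doubles until the trust region contains a least squares solution, and then the algorithm stops. Together with Theorem 4.1, this gives (a). Parts (b), (c) and (d) follow from Theorems 3.1 and 5.1, since the exponents in (5.17) tend to $\kappa_D$ as $\ell\to\infty$. $\Box$

Lemma 5.2 allows any $\mu$ in a compact subinterval of $(0,\infty)$, and $\|F\|$ is close to 1 on $\Omega(Z)$. So the gradient also diverges on $F_{3,5}$ for the full-step methods with $\lambda_k=\|F_k\|^\theta$, $1\le\theta\le2$, of [14, 3].

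The examples concern the gradient stopping test. A test on the step length would stop the runs of section 5, at points that are not close to a root. The starting points in our proofs are far from the origin, and we make no claim about floating point arithmetic.

One question remains open. On quadratic systems, Theorem 3.1 shows that $\|g_k\|$ exceeds a given tolerance only on a set of iterations of density zero. We do not know whether the whole sequence $g_k$ must tend to zero.

## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, 20 (2010), 2833-2852.

[2] J.Y. Fan, A modified Levenberg-Marquardt algorithm for singular system of nonlinear equations, *J. Comput. Math.*, 21 (2003), 625-636.

[3] J.Y. Fan and Y.X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, 74 (2005), 23-39.

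[4] G. Leconte and D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.

[5] N. Marumo, T. Okuno and A. Takeda, Accelerated-gradient-based generalized Levenberg-Marquardt method with oracle complexity bound and local quadratic convergence, arXiv:2204.12016.

[6] N. Marumo and A. Takeda, A general recipe for parameter-free nonconvex optimization via higher-order regularization, arXiv:2605.30891.

[7] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922.

[8] Yu. Nesterov, Modified Gauss-Newton scheme with worst case guarantees for global performance, *Optim. Methods Softw.*, 22 (2007), 469-483.

[9] V. Patel and A.S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, arXiv:2210.02418.

[10] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Programming*, 29 (1984), 297-303.

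[11] M.K. Transtrum, B.B. Machta and J.P. Sethna, Geometry of nonlinear least squares with applications to sloppy models and optimization, *Phys. Rev. E*, 83 (2011), 036701.

[12] K. Ueda and N. Yamashita, On a global complexity bound of the Levenberg-Marquardt method, *J. Optim. Theory Appl.*, 147 (2010), 443-453.

[13] C. Varner and V. Patel, The challenges of optimization for data science, arXiv:2404.09810.

[14] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing*, Suppl. 15 (2001), 239-249.

[15] Y.X. Yuan, An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, Kluwer, 1998, 205-215.

[16] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
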